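\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}}

\begin{document}

\noindent{\sf\LARGE Moment thresholds for order statistics\\[1mm] of Markov chains}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract.} {\small In an independent sample, a finite absolute moment of order $\delta$ gives the $r$th order statistic from the nearer end a moment of order $r\delta$, and Gribkova's inequality bounds it. We determine how far this extends to arbitrary functions of a stationary Markov chain whose marginal law is not finitely supported. For a reversible chain the threshold $r\delta$ becomes $(1+\theta(r-1))\delta$, where $\theta\in[0,1]$ is determined by three consecutive states. Below this value the inequality holds with the same order in the rank and the sample size. Above it we construct infinite moments, for odd $r$ in general and for all $r$ if the transition operator is nonnegative definite. The parity restriction cannot be removed. Without reversibility, either the inequality holds in a range linear in $r$, or there is a single function for which no order statistic of any sample has a finite moment of order above $\delta$.}

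\head{MSC:} 62G30, 60E15, 60J05.

\bigskip
\noindent Let $Z_1,Z_2,\dots$ be a stationary Markov chain on a standard Borel space, with transition operator $P$. We assume throughout that its marginal law $\pi$ is not concentrated on a finite set, so that there are sets of arbitrarily small positive measure. For a real measurable function $f$ put $X_j=f(Z_j)$, and write $X_{1:n}\le\dots\le X_{n:n}$ for the ordered sample. We call $r=\min(i,n+1-i)$ the \emph{depth} of $X_{i:n}$. For $k,\delta>0$ we write $\rho=k/\delta$, and we put $g(u)=u(1-u)$. The inequality in question is
\begin{equation}\label{main}
\E|X_{i:n}|^k\le C(\rho)\left\{\frac{\E|X_1|^\delta}{g\bigl(i/(n+1)\bigr)}\right\}^{\rho}.
\end{equation}
\citet{gri} proved it for independent observations when $\rho\le r$ and $n\ge2\rho+1$.

The chain is \emph{reversible} if $P$ is self-adjoint on $L^2(\pi)$. For $\theta\ge0$ we say that condition $H(\theta)$ holds if there is a constant $K$ such that, for all measurable sets $A$,
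\begin{equation}\label{H}
\Prob(Z_1,Z_2,Z_3\in A)\le K^2\pi(A)^{1+2\theta},\qquad
\Prob(Z_1,Z_3\in A)\le K\pi(A)^{1+\theta}.
\end{equation}

\head{Theorem 1.} {\it Let the chain be reversible, and let $\theta>0$ and $\delta>0$.

{\rm(i)} If $H(\theta)$ fails, there is a function $f\ge0$ with $\E|X_1|^\delta<\infty$ such that $\E|X_{i:n}|^k=\infty$ for all $n$, $i$, $k$ with
\[
i\ge(n+1)/2,\qquad r\ge2,\qquad \rho\ge1+2\theta\lfloor r/2\rfloor .
\]
The function $-f$ serves for $i\le(n+1)/2$. If $P$ is nonnegative definite, the last condition can be replaced by $\rho\ge1+\theta(r-1)$.

{\rm(ii)} If $H(\theta)$ holds, then $\theta\le1$, and \eqref{main} holds for all $f$, $n$, $i$, $k$ with
\[
\rho\le1+\theta(r-1).
\]
One can take $C(\rho)=C^\rho$, where $C$ depends only on $K$ and $\theta$.

{\rm(iii)} If $H(\theta)$ holds and $\pi$ has no atoms, the order of \eqref{main} in $i$ and $n$ is exact. For all $i$ and $n$ there is an $f$ with $0<\E|X_1|^\delta<\infty$ for which the opposite inequality holds for every $\rho\ge1$ with the constant $c^\rho$, where $c=c(K,\theta)>0$.}

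\bigskip
Define the \emph{threshold} $\rho_{i:n}$ as the supremum of those $\rho$ for which $\E|X_1|^\delta<\infty$ implies $\E|X_{i:n}|^k<\infty$, whatever $f$ may be. Let $\theta_*$ be the supremum of those $\theta$ for which $H(\theta)$ holds.

\head{Consequence 1.} {\it For a reversible chain, $0\le\theta_*\le1$ and
\begin{equation}\label{law}
\rho_{i:n}=1+\theta_*(r-1)
\end{equation}
whenever $r$ is odd. For even $r$ we have $1+\theta_*(r-1)\le\rho_{i:n}\le1+\theta_*r$. If $P$ is nonnegative definite, \eqref{law} holds for every $r$.}

\head{Consequence 2.} {\it Let the chain be reversible and let $\pi$ have no atoms. Then \eqref{main} holds for all $f$ in the range $\rho\le r$, $n\ge2\rho+1$ of the independent case, with some finite $C(\rho)$, if and only if $(Z_1,Z_2)$ has a bounded density with respect to $\pi\otimes\pi$.}

\bigskip
The next theorem does not assume reversibility. An operator is \emph{hyperbounded} if it is bounded from $L^2(\pi)$ to $L^q(\pi)$ for some $q>2$.

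\head{Theorem 2.} {\it {\rm(i)} If no power of $P$ is hyperbounded, then for each $\delta>0$ there is a function $f\ge0$ such that $\E|X_1|^\delta<\infty$, while
\[
\E|X_{i:n}|^k=\infty\qquad\text{for all }\ 1\le i\le n\ \text{ and all }\ k>\delta .
\]

{\rm(ii)} If some power of $P$ is hyperbounded, there are $c,C>0$, depending only on the chain, such that \eqref{main} holds with $C(\rho)=C^\rho$ for all $f$ whenever $\rho\le cr$.}

\bigskip
For a reversible chain, then, one statistic governs all the others. If the median of five observations has a finite absolute moment of order $(1+2\theta)\delta$ for every $f$ with $\E|X_1|^\delta<\infty$, then $H(\theta)$ holds by Theorem~1(i), and \eqref{main} follows for all sample sizes in the range $\rho\le1+\theta(r-1)$. The nonnegative definite case includes every stationary reversible Markov process in continuous time observed at equally spaced instants. The examples after the proofs compute the threshold for Gaussian autoregression. They also show that parity, reversibility and the Markov property all matter.

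For independent samples the existence of moments in the range $\rho\le r$ goes back to \citet{sen}. \citet{gri} obtained \eqref{main} with $C(\rho)=2\sqrt\rho\,e^{\rho+7/6}$, and \citet{pap} found the best constant for each $i$ and $n$ for nonnegative i.i.d.\ variables. His Corollary~1 gives $C(\rho)\ge\rho^\rho/\rho!$ for integer $\rho$, so exponential growth of the constant is unavoidable. At the other extreme are the bounds that allow arbitrary dependence \citep{car,ryc,lin}. There the observations may coincide, and no moments are gained. To our knowledge, the thresholds for Markov chains have not been determined before. Hyperboundedness has been studied for its spectral consequences \citep{mic,glu} and in connection with stable limits for sums \citep{elm}.

Several tools below are known. The lower bound for the probability of staying in a set is a case of the walk inequality of \citet{mul} and \citet{bla}. Bounding such probabilities by norms of restricted operators is the method of \citet{aks}; see \citet{sak} for a recent version with product moments. Passing from sets to functions by level sets is standard in the theory of Faber--Krahn inequalities. The relation between expansion of small sets and $L^2\to L^q$ norms is studied by \citet{bar}.

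\head{Proof of Theorem 1.} We begin with reductions that are valid for any stationary sequence. Replacing $f$ by $\operatorname{sign}(f)|f|^\delta$, we may take $\delta=1$ and $k=\rho$. For $1\le r\le n$ let $Y_{r,n}$ be the $r$th largest of $|X_1|,\dots,|X_n|$. If $r$ is the depth of $X_{i:n}$, then $n\ge2r-1$ and
\begin{equation}\label{depth}
|X_{i:n}|\le Y_{r,n},\qquad \frac{n+1}{r}\le\frac1{g(i/(n+1))}\le\frac{2(n+1)}{r}.
\end{equation}
The first relation is an equality if $f\ge0$ and $r=n+1-i$, and also if $f\le0$ and $r=i$. So it suffices to study $Y_{r,n}$ for $f\ge0$.

For a set $A$ we write $p=\pi(A)$, and we let $N_n=N_n(A)$ be the number of $j\le n$ with $Z_j\in A$. Since $Y_{r,n}=\int_0^\infty\one\{N_n(\{f>t\})\ge r\}\,dt$, Minkowski's inequality gives
\begin{equation}\label{mink}
\|Y_{r,n}\|_\sigma\le\int_0^\infty\Prob\bigl(N_n(\{f>t\})\ge r\bigr)^{1/\sigma}\,dt,\qquad\sigma\ge1 .
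\end{equation}
Thus $\E Y_{r,n}^\sigma$ is finite for all integrable $f$ unless
\begin{equation}\label{bad}
\sup_{A:\,p>0}\ p^{-\sigma}\,\Prob(N_n(A)\ge r)=\infty .
\end{equation}

Conversely, suppose that \eqref{bad} holds for each of countably many triples $(n,r,\sigma)$. List them as $(n_j,r_j,\sigma_j)$, $j\ge1$, with every triple occurring infinitely often. Choose sets $B_j$ of positive measure with $\Prob(N_{n_j}(B_j)\ge r_j)\ge j\,(2^j\pi(B_j))^{\sigma_j}$, and put
\begin{equation}\label{hump}
f=\sum_{j\ge1}\frac{\one_{B_j}}{2^j\pi(B_j)} .
\end{equation}
Then $\|f\|_1=1$ and $\E Y_{r_j,n_j}^{\sigma_j}\ge j$. Hence this one function has $\E Y_{r,n}^\sigma=\infty$ for all the triples.

We next fix notation for the chain. Let $J$ be multiplication by $\one_A$, and put
\[
T_\ell=JP^\ell J,\qquad \lambda_\ell=\lambda_\ell(A)=\|T_\ell\| ,
\]
where operator norms without a subscript are taken in $L^2(\pi)$. For times $t_1<\dots<t_r$ with successive gaps $\ell_1,\dots,\ell_{r-1}$, the Markov property gives
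\begin{equation}\label{prod}
\Prob(Z_{t_1},\dots,Z_{t_r}\in A)=\langle\one_A,T_{\ell_1}\cdots T_{\ell_{r-1}}\one_A\rangle\le p\,\lambda_{\ell_1}\cdots\lambda_{\ell_{r-1}} .
\end{equation}
For a reversible chain, $T_\ell$ is self-adjoint and preserves positivity. Therefore $\lambda_\ell$ is the supremum of $\langle\varphi,P^\ell\varphi\rangle$ over simple functions $\varphi\ge0$ that vanish outside $A$ and have $\|\varphi\|_2=1$. We call these \emph{test functions}. With $A_t=\{\varphi>t\}$ we have $\varphi=\int_0^\infty\one_{A_t}\,dt$ and $\pi(A_t)\le\min(p,t^{-2})$, whence
\begin{equation}\label{level}
\int_0^\infty\pi(A_t)^{1/2+\alpha}\,dt\le\Bigl(1+\frac1{2\alpha}\Bigr)p^\alpha,\qquad\alpha>0 .
\end{equation}

\medskip
We now prove (i). If $U$ is a bounded nonnegative definite operator, Jensen's inequality for its spectral measure at the unit vector $p^{-1/2}\one_A$ gives
\begin{equation}\label{jensen}
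\langle\one_A,U^m\one_A\rangle\ge p\,\bigl(\langle\one_A,U\one_A\rangle/p\bigr)^m,\qquad m=1,2,\dots
\end{equation}
Both $T_1^2$ and $T_2$ are nonnegative definite. Let $r\ge2$ and $\nu=\lfloor r/2\rfloor$, so that $r\le2\nu+1$. The event $N_{2r-1}\ge r$ occurs if the chain is in $A$ at the times $1,2,\dots,2\nu+1$. It also occurs if the chain is in $A$ at the times $1,3,\dots,4\nu+1$. By \eqref{prod} and \eqref{jensen},
\[
\frac{\Prob(N_{2r-1}\ge r)}{p^{1+2\theta\nu}}\ge
\max\left\{\left(\frac{\Prob(Z_1,Z_2,Z_3\in A)}{p^{1+2\theta}}\right)^{\nu},\
\left(\frac{\Prob(Z_1,Z_3\in A)}{p^{1+\theta}}\right)^{2\nu}\right\}.
\]
If $H(\theta)$ fails, the right side is unbounded in $A$. So \eqref{bad} holds for all the triples $(2r-1,r,1+2\theta\nu)$. The function \eqref{hump} has the required property, because $Y_{r,n}\ge Y_{r,2r-1}$ for $n\ge2r-1$.

Suppose in addition that $P$ is nonnegative definite. Then \eqref{jensen} applies to $T_1$ itself, and
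\[
\frac{\Prob(N_{2r-1}\ge r)}{p^{1+\theta(r-1)}}\ge\left(\frac{\Prob(Z_1,Z_2\in A)}{p^{1+\theta}}\right)^{r-1}.
\]
It suffices to show that the ratio in parentheses is unbounded. If it were at most $K_0$, we would have $\|P^{1/2}\one_B\|_2^2\le K_0\pi(B)^{1+\theta}$ for every $B$. By \eqref{level}, every test function would satisfy
\[
\langle\varphi,P\varphi\rangle\le\Bigl(\int_0^\infty\|P^{1/2}\one_{A_t}\|_2\,dt\Bigr)^2\le K_0(1+1/\theta)^2p^\theta .
\]
As $P-P^2$ is nonnegative definite, this gives $\lambda_2\le\lambda_1\le K_0(1+1/\theta)^2p^\theta$. Then \eqref{prod} yields $H(\theta)$, contrary to assumption. This proves (i).

\medskip
We turn to (ii). Since $\Prob(Z_1,Z_3\in A)=\|P\one_A\|_2^2\ge p^2$, condition $H(\theta)$ forces $\theta\le1$. The main step is to pass from \eqref{H} to operator norms with no loss in the exponent:
\begin{equation}\label{fk}
\lambda_\ell\le K(1+1/\theta)^2\,p^\theta\qquad\text{for all }\ell\ge1 .
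\end{equation}
Let $\varphi$ be a test function. If $\ell\ge2$, the second inequality in \eqref{H} and \eqref{level} give
\[
\langle\varphi,P^\ell\varphi\rangle\le\|P\varphi\|_2^2\le\Bigl(\int_0^\infty\|P\one_{A_t}\|_2\,dt\Bigr)^2\le K(1+1/\theta)^2p^\theta .
\]
For $\ell=1$ we use the identity $\|\one_B\cdot P\one_B\|_2^2=\Prob(Z_1,Z_2,Z_3\in B)$, which follows from reversibility. The function $(\varphi-t)_+=\int_t^\infty\one_{A_{t'}}\,dt'$ vanishes outside $A_t$ and has $L^2$ norm at most one. By symmetry and the first inequality in \eqref{H},
\[
\begin{split}
\langle\varphi,P\varphi\rangle&=2\int_0^\infty\langle P\one_{A_t},(\varphi-t)_+\rangle\,dt
\le2\int_0^\infty\|\one_{A_t}\cdot P\one_{A_t}\|_2\,dt\\
&\le2K\int_0^\infty\pi(A_t)^{1/2+\theta}\,dt\le K(2+1/\theta)\,p^\theta .
\end{split}
\]
Since $2+1/\theta\le(1+1/\theta)^2$ for $\theta\le1$, we obtain \eqref{fk}.

To get the right order in $n$ we need a better bound for long gaps. We shall show that
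\begin{equation}\label{green}
\lambda_\ell\le Dp+d_\ell\,p^\theta,\qquad d_\ell\ge0,\qquad\sum_{\ell\ge1}d_\ell\le D,
\end{equation}
where $D\ge1$ and the $d_\ell$ depend only on $K$ and $\theta$. We use two facts about a power $R$ of $P$, neither of which needs reversibility.

First, suppose that $\|R\one_B\|_q\le K_1\pi(B)^\gamma$ for all $B$, where $0<\gamma\le1$. Integration over the level sets of $|\psi|$, for $\|\psi\|_s=1$, gives
\begin{equation}\label{sets}
\|R\|_{s\to q}\le K_1\int_0^\infty\min(1,t^{-s\gamma})\,dt<\infty\qquad\text{for }s>1/\gamma .
\end{equation}

Second, suppose that $R$ and its adjoint $R^*$ have norm at most $L$ from $L^2$ to $L^{2/\beta}$, where $0<\beta<1$ and $L\ge1$. For $w\ge1$, Jensen's inequality $|R\psi|^w\le R|\psi|^w$ shows that $\|R\|_{2w\to2w/\beta}\le L^{1/w}$. Taking $w=1,\beta^{-1},\beta^{-2},\dots$ in turn, we get $\|R^j\|_{2\to2/\beta^j}\le L^{1/(1-\beta)}$. By H\"older's inequality,
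\[
\|JR^j\|\le L^{1/(1-\beta)}p^{(1-\beta^j)/2}.
\]
The same argument applies to $R^*$, which is also a conditional expectation operator. Hence
\begin{equation}\label{iter}
\|JR^j\|\,\|R^jJ\|\le L^{2/(1-\beta)}\,p^{1-\beta^j},\qquad j\ge0 .
\end{equation}

We can now prove \eqref{green}. For $\theta=1$ it follows from \eqref{fk}, so let $\theta<1$. By \eqref{H} and \eqref{sets}, with $q=2$ and $\gamma=(1+\theta)/2$, the operator $P$ is bounded from $L^{4/(2+\theta)}$ to $L^2$. By duality it is bounded from $L^2$ to $L^{2/\beta}$, where $\beta=1-\theta/2$, with a bound $L$ depending only on $K$ and $\theta$. So \eqref{iter}, with $R=P$ and $j=\lfloor\ell/2\rfloor$, bounds $\lambda_\ell$. Put $\varepsilon=\beta^j/(1-\theta)$. When $\varepsilon\le1$, the inequality between weighted geometric and arithmetic means gives
\begin{equation}\label{amgm}
p^{1-\beta^j}=p^{1-\varepsilon}(p^\theta)^\varepsilon\le p+\varepsilon p^\theta .
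\end{equation}
These values of $\varepsilon$ are summable in $\ell$. For the finitely many $\ell$ with $\varepsilon>1$ we use \eqref{fk}. This proves \eqref{green}.

It remains to deduce the moment bound. This step uses only \eqref{prod} and \eqref{green}, with $0<\theta\le1$. Let $1\le r\le n$, $\sigma=1+\theta(r-1)$ and $x=np/r$, so that $p\le x$. Sum \eqref{prod} over all choices of $r$ times in $\{1,\dots,n\}$. There are at most $n$ choices of $t_1$, and the gaps add up to at most $n$. Since $\sum_{\ell\ge1}e^{-\ell r/n}\le n/r$, we obtain
\[
\Prob(N_n\ge r)\le np\,e^r\Bigl(\sum_{\ell\ge1}e^{-\ell r/n}\lambda_\ell\Bigr)^{r-1}\le rx\,e^r\,(Dx+Dx^\theta)^{r-1}.
\]
For $x\le1$ this is at most $(4eD)^rx^\sigma$. Put $C=(4eD)^{1/\theta}$. As $\sigma\ge\theta r$, it follows that $\Prob(N_n\ge r)\le(Cx)^\sigma$, and this bound is trivial for $x>1$. Substitution in \eqref{mink} gives
\begin{equation}\label{norm}
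\|Y_{r,n}\|_{1+\theta(r-1)}\le C\,\frac nr\,\|f\|_1 .
\end{equation}
Together with Lyapunov's inequality and \eqref{depth}, this proves (ii).

\medskip
For (iii), choose $A$ with $p=\min(1,2r/n)$. If $p=1$, then $N_n\ge r$ almost surely. Otherwise $\E N_n=np=2r\ge2$, and \eqref{prod} and \eqref{green} give
\[
\E N_n^2\le np\Bigl(1+2\sum_{\ell<n}\lambda_\ell\Bigr)\le np\,(1+2Dnp+2D)\le4D(np)^2 .
\]
The Paley--Zygmund inequality then gives $\Prob(N_n\ge r)\ge1/(16D)$. Take $f=\pm\one_A$, with the sign for which $|X_{i:n}|=Y_{r,n}$. In both cases the left side of \eqref{main} is at least $1/(16D)$, and by \eqref{depth} the expression in braces is at most $8$. So we may take $c=1/(128D)$. This completes the proof of Theorem~1.

\head{Proof of the Consequences.} Condition $H(0)$ always holds, and $H(\theta)$ becomes stronger as $\theta$ increases. We always have $\rho_{i:n}\ge1$, because $Y_{r,n}\le\sum_{j\le n}|X_j|$. For $r=1$ there is equality, since $\Prob(N_n\ge1)\ge p$ gives \eqref{bad} for every $\sigma>1$. For $r\ge2$, Consequence~1 follows from Theorem~1(i) with $\theta>\theta_*$ and Theorem~1(ii) with $0<\theta<\theta_*$.

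By Theorem~1, the property in Consequence~2 is equivalent to $H(1)$; for necessity take $n=7$, $i=5$, $\rho=3$. A density bounded by $K$ gives $H(1)$ directly. Conversely, assume $H(1)$. Applying \eqref{prod} and \eqref{fk} to $A\cup B$, we get
\[
\Prob(Z_1\in A,\,Z_2\in B)\le4K(\pi(A)+\pi(B))^2 .
\]
Cut $A$ and $B$ into $\lceil\pi(A)/\varepsilon\rceil$ and $\lceil\pi(B)/\varepsilon\rceil$ pieces of measure at most $\varepsilon$, sum this bound over pairs of pieces, and let $\varepsilon\to0$. The result is $\Prob(Z_1\in A,\,Z_2\in B)\le16K\pi(A)\pi(B)$. By the monotone class theorem, the law of $(Z_1,Z_2)$ is at most $16K\,\pi\otimes\pi$.

\head{Proof of Theorem 2.} We keep the reductions made above. Suppose that \eqref{bad} holds for the triple $(n,n,1+1/n)$ for every $n\ge2$. Then the function \eqref{hump} satisfies $\E X_{1:n}^{1+1/n}=\infty$ for all $n\ge2$. Given $i\le n_0$ and $\rho>1$, choose $n\ge\max(2,n_0)$ with $1+1/n\le\rho$. Since $X_{i:n_0}\ge X_{1:n}$, we get $\E X_{i:n_0}^\rho=\infty$.

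For (i) it is therefore enough to show that $P^{n-1}$ is hyperbounded if, for some $n\ge2$, some constant $K$ and $\eta=1/n$,
\begin{equation}\label{stay}
\Prob(Z_1,\dots,Z_n\in A)\le K\pi(A)^{1+\eta}\qquad\text{for all }A .
\end{equation}
The idea is to enlarge a target set by the states from which it is likely to be reached. Fix a set $B$ and $t\in(0,1)$. Put $h_j=P^{n-j}\one_B$ for $1\le j\le n$, and let
\[
V=\{h_1>t\},\qquad A=\bigcup_{j=1}^n\Bigl\{h_j>\frac t{2n}\Bigr\}.
\]
Markov's inequality gives $\pi(A)\le2n^2\pi(B)/t$. For each $j$, the Markov property at time $j$ gives
\[
\Prob(Z_1\in V,\,Z_j\notin A,\,Z_n\in B)=\E\bigl[h_j(Z_j);\,Z_1\in V,\,Z_j\notin A\bigr]\le\frac{t\,\pi(V)}{2n}.
\]
Summing over $j$ and using \eqref{stay}, we find
\[
t\,\pi(V)\le\Prob(Z_1\in V,\,Z_n\in B)\le K\pi(A)^{1+\eta}+\tfrac12\,t\,\pi(V).
\]
Thus $\pi(h_1>t)\le K'\pi(B)^{1+\eta}t^{-2-\eta}$, where $K'=2K(2n^2)^{1+\eta}$. Since $0\le h_1\le1$ and $\eta\le1/2$,
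\[
\|P^{n-1}\one_B\|_3^3=\int_0^13t^2\,\pi(h_1>t)\,dt\le6K'\pi(B)^{1+\eta}.
\]
By \eqref{sets}, $P^{n-1}$ is bounded from $L^s$ to $L^3$ for some $s\in(2,3)$. It is also a contraction of $L^1$. The Riesz--Thorin theorem now shows that it is bounded from $L^2$ to $L^q$ for some $q>2$. This proves (i).

For (ii), let $R=P^m$ be hyperbounded. Interpolation with $L^1$ shows that $R$ is bounded from $L^s$ to $L^2$ for some $s\in(1,2)$, so $R^*$ is hyperbounded too. Hence \eqref{iter} holds for some $\beta\in(0,1)$ and some $L$. Put $\theta=1-\beta$. By \eqref{iter} and \eqref{amgm},
\[
\|JR^{2\ell}J\|\le L^{2/\theta}\bigl(p+\beta^{\ell-1}p^\theta\bigr),\qquad\ell\ge1 .
\]
So the chain observed every $2m$ steps satisfies \eqref{green}, and consequently \eqref{norm}.

Put $r'=\lceil r/(2m)\rceil$. For $1\le b\le2m$ let $Y^{(b)}$ be the $r'$th largest of the values $f(Z_{b+2mj})$, $0\le j<n$. Among any $r$ indices, at least $r'$ are congruent modulo $2m$. Therefore $Y_{r,n}\le\sum_bY^{(b)}$, and
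\[
\|Y_{r,n}\|_{1+\theta(r'-1)}\le2m\,C\,\frac n{r'}\,\|f\|_1\le4m^2C\,\frac nr\,\|f\|_1 .
\]
As $1+\theta(r'-1)\ge\theta r/(2m)$, assertion (ii) follows with $c=\theta/(2m)$. This completes the proof of Theorem~2.

\head{Example 1 (Gaussian autoregression).} Let $0<a<1$ and $Z_{j+1}=aZ_j+\sqrt{1-a^2}\,\xi_j$, where $Z_1,\xi_1,\xi_2,\dots$ are independent and standard normal. The transition operator $P_a=P_{\sqrt a}^2$ is self-adjoint and nonnegative definite. By the theorem of \citet{nel}, it is a contraction from $L^s$ to $L^q$ whenever $1<s\le q<\infty$ and $a^2\le(s-1)/(q-1)$. Take $s=1+a$ and $q=1+1/a$. H\"older's inequality gives $\lambda_\ell\le p^{1/s-1/q}=p^\theta$, where $\theta=(1-a)/(1+a)$, so $H(\theta)$ holds by \eqref{prod}.

For $A=[t,t+1]$ and $t\to\infty$, the normal densities give
\[
\log p\sim-t^2/2,\qquad\log\Prob(Z_1,Z_2,Z_3\in A)\sim-(1+2\theta)\,t^2/2 .
\]
Hence $\theta_*=\theta$, and \eqref{main} holds for all $f$ exactly when
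\[
\rho\le1+\frac{1-a}{1+a}\,(r-1).
\]
For instance, if $a=0.9$ and $n$ is odd, the sample median has a finite variance for every integrable $f$ if and only if $n\ge39$. In the independent case $n\ge3$ suffices.

\head{Example 2 (no moments are gained).} Suppose that $\pi$ has no atoms and that $P(z,\{z\})\ge\varepsilon>0$ on a set of positive measure. For subsets $A$ of this set, $P^m\one_A\ge\varepsilon^m\one_A$. Letting $\pi(A)\to0$, we see that no power of $P$ is hyperbounded, so Theorem~2(i) applies. This covers every Metropolis--Hastings chain with an atomless target and a positive rejection rate. It also covers the chain that repeats its state with probability $\varepsilon$ and otherwise draws afresh from $\pi$, however small $\varepsilon$ is.

\head{Example 3 (parity matters).} Consider the graph with vertices $o,u_j,v_j$, $j\ge1$, edges $ou_j$ of weight $4^{-j}$, and edges $u_jv_j$ of weight $8^{-j}$. Let the chain move along edges with probabilities proportional to their weights. It is reversible, and
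\[
\pi(u_j)\asymp4^{-j},\quad\pi(v_j)\asymp8^{-j},\quad P(o,u_j)=3\cdot4^{-j},\quad P(u_j,v_j)=\frac1{2^j+1}.
\]
We claim that $\theta_*=1/4$ and that $\rho_{i:n}=1+r/4$ for every even $r\ge4$. For $A=\{u_j,v_j\}$ the path $u_j,v_j,u_j$ has probability of order $p^{3/2}$, so $\theta_*\le1/4$. By \eqref{mink} and the bound $\rho_{i:n}\le1+\theta_*r$, both claims will follow from
\begin{equation}\label{spider}
\Prob(N_n(A)\ge r)=O(p^{1+r/4}),\qquad r=4,6,\dots
\end{equation}
Here and below the implied constants may depend on $n$, but not on $A$ or $j$.

We may assume that $o\notin A$, since otherwise $p\ge\pi(o)$. The visits to $o$ cut the path into stretches, each of which alternates within one pair $\{u_j,v_j\}$. Consider a stretch that starts at time $1$, or just after a given visit to $o$. The probability that it lies in the $j$th pair and visits $v_j$ at least $\ell\ge0$ times is $O(2^{-j(2+\ell)})$. Suppose that it visits $A$ at least $h\ge1$ times. If $u_j\in A$, then $2^{-j}=O(p^{1/2})$, and the stretch visits $v_j$ at least $\lfloor h/2\rfloor$ times. Otherwise $v_j\in A$, so $2^{-j}=O(p^{1/3})$, and the stretch visits $v_j$ at least $h$ times. Summing over $j$, we find that the probability of at least $h$ visits to $A$ in the stretch is $O(p^{\kappa(h)})$, where
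\[
\kappa(h)=\min\Bigl\{1+\frac{\lfloor h/2\rfloor}2,\ \frac{2+h}3\Bigr\}\ge\frac{3+h}4 .
\]

If $N_n\ge r$, some $m\ge1$ distinct stretches contain at least $h_1,\dots,h_m\ge1$ visits, where $h_1+\dots+h_m=r$. There are finitely many choices of these numbers and of the starting times. By the Markov property, each choice has probability $O(p^{\kappa(h_1)+\dots+\kappa(h_m)})$. For $m=1$ and even $r\ge4$ the exponent is $\kappa(r)=1+r/4$. For $m\ge2$ it is at least $(6+r)/4$. This proves \eqref{spider}.

Thus the medians of seven and of nine observations have the same threshold $2$. Example~1 with $a=3/5$ also has $\theta_*=1/4$. So both ends of the interval in Consequence~1 occur, and for even $r$ the threshold is not a function of $\theta_*$ and $r$ alone.

\head{Example 4 (reversibility matters).} Let $Z_j=(\xi_j,\xi_{j+1},\xi_{j+2})$, where the $\xi_j$ are independent and uniform on $[0,1]$, and put $m=\lceil r/3\rceil$. Any $r$ of the $Z_j$ include $m$ independent ones, so $\Prob(N_n\ge r)\le\binom nm p^m$. Now let $A$ consist of the points with some coordinate below $\varepsilon$. Then $p\le3\varepsilon$, and $N_n\ge r$ as soon as $\xi_3,\xi_6,\dots,\xi_{3m}<\varepsilon$, which has probability $\varepsilon^m$. By \eqref{mink}--\eqref{hump}, $\rho_{i:n}=\lceil r/3\rceil$. The values $1,1,2$ at $r=1,3,5$ are incompatible with \eqref{law}.

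\head{Example 5 (the Markov property matters).} Let $Z_j=\sqrt a\,\xi_0+\sqrt{1-a}\,\xi_j$, where $0<a<1$ and $\xi_0,\xi_1,\dots$ are independent and standard normal. Put $\sigma=r/(1+a(r-1))$. Conditioning on $\xi_0$ and using Nelson's theorem, we get
\[
\Prob(N_n\ge r)\le\binom nr\|P_{\sqrt a}\one_A\|_r^r\le\binom nr p^{\sigma}.
\]
The entries of the inverse covariance matrix of $(Z_1,\dots,Z_r)$ add up to $\sigma$. Hence, for $A=[t,t+1]$ and $t\to\infty$, we have $\Prob(Z_1,\dots,Z_r\in A)=p^{\sigma+o(1)}$. By \eqref{mink}--\eqref{hump} the threshold equals $\sigma$. It exceeds $1$ for $r\ge2$ but stays below $1/a$, so this stationary sequence satisfies neither conclusion of Theorem~2.

\end{document}
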